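# A CONTRACTION OF $\mathbb R^3$ ON WHICH NEWTON'S METHOD FAILS FOR ALL STEP LENGTHS FROM ALMOST EVERY STARTING POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

González and Tidball made Newton's method globally convergent for contractions by mixing Newton's direction with Picard's. We show that the second direction is indispensable. We construct a nonsmooth contraction of Euclidean $\mathbb R^3$, with factor close to 1, such that from any starting point outside one straight line no sequence of steps along Newton directions approaches the fixed point. The step lengths may be arbitrary real numbers, and any limiting Jacobian may be used at each step. The dimension is the least possible: in the plane some choice of matrices and step lengths always converges. For polyhedral contractions of $\mathbb R^3$ with a fixed factor close to 1 and bounded step lengths, the failure can last any prescribed number of iterations.

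## RESUMEN

Se construye una contracción no suave de $\mathbb R^3$, de factor próximo a 1, para la cual ninguna elección de jacobianos límite y de pasos hace converger el método de Newton desde un punto exterior a cierta recta. En el plano siempre existe una elección convergente. Para operadores poliédricos en $\mathbb R^3$, con factor fijo próximo a 1 y pasos acotados, el estancamiento puede durar un número arbitrario de iteraciones.

## 1. INTRODUCTION

The usual way to globalize Newton's method is to keep its direction and adjust the length of the step. For continuously differentiable contractions this succeeds (see [11]). For Lipschitz contractions, such as those arising in differential games, González and Tidball [6] instead combine Newton's direction with Picard's direction $Tx-x$, and obtain convergence from every point. They also conclude that a convergent algorithm of pure Newton type cannot be defined. Their evidence is a planar example where one Newton direction at one point fails to descend, and scalar examples where unit steps oscillate. These leave open whether a better rule for the steps, or for the generalized Jacobian, would make Picard's direction unnecessary.

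The other negative examples known to us also concern particular rules. Kummer [9] gave a Lipschitz function of one variable on which unit steps oscillate from almost every starting point. Semismoothness excludes such behaviour near a regular solution [12]. In Markov games, unit steps may cycle [14], and Armijo's rule may stall at a kink [2]. Jang and Ryu [8] show that derivatives do not improve Picard's worst-case rate when the dimension grows with the number of iterations; that result concerns speed rather than convergence.

Our results are the following. In every dimension $n\ge3$ there is one Euclidean contraction which defeats all rules, even those that know the operator and its fixed point, from every starting point outside a subspace of codimension two (Theorem 4.1). No such example exists in the plane (Theorem 3.1), nor with a Euclidean factor below $1/\sqrt2$ (Proposition 3.1). A version with finitely many bounded steps holds for polyhedral operators (Theorem 5.1).

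The construction borrows three classical ideas:

- covering a plane set by lines which occupy little area elsewhere, due to Nikodym [10] and Davies [5];
- changing a gradient on a thin set by a small oscillating function, as in [1] and [7];
- the pyramids used for scalar differential inclusions [3].

We prove the versions that we need.

## 2. PROBLEM DESCRIPTION

### 2.1 Operators and Newton Lines.

Let $|\cdot|$ be the Euclidean norm and let $T:\mathbb R^n\to\mathbb R^n$ satisfy

$$|Tx-Ty|\le(1-\rho)|x-y|,\qquad 0<\rho<1. \tag{1}$$

We write $\bar x$ for the fixed point and $F=I-T$.

For a Lipschitz map $F$, let $\Theta_F(x)$ be the set of limits of Jacobians $F'(x_j)$, where $x_j\to x$ through points of differentiability. These are the generalized differentials used in [6]. The set is nonempty, contains $F'(x)$ when this exists, and has closed graph in $x$. Its convex hull is Clarke's generalized Jacobian [4]. Under (1) its elements and their inverses are uniformly bounded.

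The *Newton lines* at $x\ne\bar x$ are the lines $x+\mathbb R\,J^{-1}F(x)$ with $J\in\Theta_F(x)$.

**Remark 2.1:** Suppose that $F$ is $L$-Lipschitz and $\langle F'(x)h,h\rangle\ge\mu|h|^2$ almost everywhere, where $0<\mu<L$. Then $F$ is strongly monotone with constant $\mu$. Hence $T=I-\mu L^{-2}F$ satisfies (1) with $(1-\rho)^2=1-\mu^2/L^2$. Multiplying $F$ by a constant does not change Newton's steps, so it suffices to construct such maps $F$.

### 2.2 The Abstract Algorithm of Pure Newton Type.

**Algorithm AN**

Step 1: choose $x^0$ and put $\nu=0$.

Step 2: stop if $F(x^\nu)=0$; otherwise choose any $J_\nu\in\Theta_F(x^\nu)$ and any $s_\nu\in\mathbb R$.

Step 3: put $x^{\nu+1}=x^\nu-s_\nu J_\nu^{-1}F(x^\nu)$, increase $\nu$ by one and return to Step 2.

Every damping or line search rule, monotone or not, deterministic or random, produces a run of AN.

**Problem Q:**

$$\boxed{\textit{Given }T\textit{ and }x^0,\textit{ does some run of AN reach or converge to }\bar x\,?}$$

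## 3. SPECIAL CASES WITH A POSITIVE ANSWER

### 3.1 Small Contraction Factors.

**Proposition 3.1:** *If $q=1-\rho<1/\sqrt2$, then for any choice of the matrices $J_\nu$, suitable step lengths give geometric convergence.*

*Proof.* Put $u=\bar x-x$, $f=-F(x)$ and $d=J^{-1}f$. Then $|f-u|\le q|u|$ and $|f-d|\le q|d|$. So the angle between $u$ and $d$ is at most $2\arcsin q$, whose cosine is $c=1-2q^2>0$.

Move along $d$ by the distance $l=c|f|/(1+q)$. Since $c\frac{1-q}{1+q}|u|\le l\le c|u|$, the new squared error is at most

$$|u|^2-2lc|u|+l^2\le\Big(1-c^2\,\frac{1-q}{1+q}\Big)|u|^2.\qquad\square$$

### 3.2 Dimension Two.

In dimension one a single step suffices.

**Theorem 3.1:** *Let $T$ be a contraction of $\mathbb R^2$ for any norm. From every $x^0$, some run of AN reaches or converges to $\bar x$.*

*Proof.* Assume $\bar x=0\neq x^0$. Since $F$ is bi-Lipschitz, there is $\Lambda>1$ such that $|F(y)|>|F(x)|$ whenever $|y|\ge\Lambda|x|>0$. Let $B$ be the open disc of radius $\Lambda|x^0|$ about $0$. Let $R$ be the set of points reached from $x^0$ by runs staying in $B$. It suffices to prove $0\in\overline R$: we can then halve $|x^0|$ without leaving $B$, and repeat.

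Suppose $0\notin\overline R$. Let $\mathcal L$ be the family of all Newton lines at points of $R$. Each $L\in\mathcal L$ satisfies $L\cap B\subset R$. Intersect $\overline B$ with all the closed half-planes which contain $0$ and are bounded by a line of $\mathcal L$. The result is a compact convex neighbourhood $C$ of $0$, whose interior meets no line of $\mathcal L$. In particular $\partial C$ has a point $y_0$ on the segment $[0,x^0]$.

Let $y\in\partial C\cap B$ have a unique supporting line, with unit direction $u$. Lines of $\mathcal L$ pass arbitrarily close to $y$, since otherwise $y$ would be interior to $C$. Those passing within $\delta$ of $y$ have direction $\pm u+o(1)$ as $\delta\to0$.

Take $L_j\in\mathcal L$ converging to the supporting line, with unit directions $u_j$. A point $x\in L_j$ within $\delta$ of $y$ belongs to $R$, so all its Newton lines have direction $\pm u+o(1)$. Therefore

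$$\det(F(y),Ju_j)=o(1)\qquad\text{for all }J\in\Theta_F(x).$$

The mean value theorem [4, Proposition 2.6.5] states that $F(x')-F(x)$ lies in the convex hull of the vectors $J(x'-x)$, where $J$ ranges over the generalized Jacobians along $[x,x']$. Applying it on $L_j$ and letting $j\to\infty$, we get $\det(F(y),F(y+su))=o(s)$.

Thus the Lipschitz function $F/|F|$ has derivative zero along $\partial C$ at $y$. This holds at all but countably many points of $\partial C\cap B$. So $F/|F|$ is constant on the component $\Gamma$ of $\partial C\cap B$ containing $y_0$, and $|F|$ is injective on $\Gamma$.

Consequently $\Gamma$ is not a closed curve. It is an arc with both ends on $\partial B$, along which $|F|$ is monotone. But $|F|$ is larger at both ends than at $y_0$, a contradiction. $\square$

## 4. THE COUNTEREXAMPLE

**Theorem 4.1:** *There is $\rho>0$ with the following property. For each $n\ge3$ there are an operator $T$ on $\mathbb R^n$ satisfying (1), with $\bar x=0$, and a linear subspace $A$ of codimension two, such that every run of AN satisfies*

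$$|x^\nu-\bar x|\ \ge\ \operatorname{dist}(x^\nu,A)\ \ge\ \exp(-16)\operatorname{dist}(x^0,A)\qquad\forall\,\nu .$$

### 4.0 Preliminary Discussion.

It is enough to treat $n=3$, since $F$ can be extended by the identity in further coordinates. We seek a *trap*: an open set, bounded away from $0$, which contains all the Newton lines at all its points.

We begin with a map whose Newton lines near a certain cylinder are almost tangent to it. They cannot all miss the cylinder, because the curves that $F$ maps onto rays have to cross it. They can be made to miss it on a set which is thin in the direction of these curves.

We tilt the lines slightly up or down, and use Nikodym's construction to pack the tilted lines into thin sets of the same kind. Repeating this gives the trap. A final shear makes the tilted lines the true Newton lines.

**Notation.** Write $x=(z,a)\in\mathbb C\times\mathbb R$, and

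$$r=|z|,\qquad t=\log r,\qquad \mathbf e=(0,1),\qquad m(a)=\sqrt{1+a^2},\qquad A=\{z=0\}.$$

A vector at $x\notin A$ is written $h=(h_z,h_a)$, with $h_z=(h_r+ih_\theta)z/r$. For a real function $f$, put $\|\nabla f\|_x=|\nabla_zf|+m(a)|\partial_af|$.

The *level* of a line is the infimum of $t$ on it. The line through $x$ with direction $d$ has level

$$t-\tfrac12\log(1+\kappa^2)\ \ge\ t-\tfrac12\kappa^2,\qquad \kappa=|d_r/d_\theta|. \tag{2}$$

We fix $\eta=1/50$ and $M=200$, and then a sufficiently small $\varepsilon>0$. The constants in $O(\cdot)$ are absolute.

### 4.1 The Base Operator.

We define a continuous, piecewise $C^1$ function $\lambda(t)=|\lambda|\exp(i\gamma)$ of period 15.

- On $[0,\frac14]$: $\lambda=p+i$, where $p=\tan\beta$, $\beta(0)=\frac12$ and $\beta'=\min(1/\varepsilon,\,t^{-1/2})$. Here $\gamma=\frac\pi2-\beta$. Since $\beta(\frac14)=\frac32-\varepsilon$, we have $0<\gamma(\frac14)<\frac1{10}$.
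- On $[\frac14,3]$: $|\lambda|$ is constant, and $\gamma$ is a sawtooth with slopes $\pm\frac32$, values in $[0,\frac1{10}]$, and $\gamma(3)=\gamma(\frac14)$.
- On $[3,15]$: $\log\lambda$ is affine and returns to $\log\lambda(0)$. Its total change has modulus less than 3, so $|\lambda'|\le|\lambda|/4$. Also $\gamma'=(1-\varepsilon)/12$.

Put $F_0(z,a)=(\lambda(t)z,a)$ and $p_0=\tan\frac12=0.546\ldots$

**Lemma 4.1:**

*(a) $F_0$ is Lipschitz and strongly monotone.*

*(b) Let a map have an invertible derivative at $x$, where $\varepsilon^2<t\le15$. Suppose its first component equals $\lambda z$ at the nearby points whose radius is at most $r$. Then the Newton line given by this derivative has level at least $\min(t/2,\,1/36)$.*

*Proof.* (a) Both $\lambda$ and $\lambda'$ are bounded, $|\lambda|\ge1$, and

$$\langle F_0'h,h\rangle=\operatorname{Re}\lambda\,|h_z|^2+\operatorname{Re}\big(\lambda'h_r(h_r-ih_\theta)\big)+h_a^2 .$$

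On the three intervals, the sum of the first two terms is at least $|h_z|^2$ times, respectively,

$$p_0,\qquad|\lambda|\big(\tfrac14\cos\gamma-\tfrac32\sin\gamma\big),\qquad|\lambda|\big(\sin\tfrac12-\tfrac14\big).$$

Each of these exceeds $0.09$.

(b) With $\lambda'$ the left derivative, Newton's equation gives $\lambda(d_r+id_\theta)+\lambda'd_r=-\lambda r$. Hence $d_r\ne0$, $d_\theta=-\gamma'd_r$ and $\kappa=1/|\gamma'|$. On the three intervals we have $\kappa^2=t$, $\kappa=\frac23$ and $\kappa\le13$. By (2) the level is at least $t/2$, $\frac14-\frac29$ and $3-\frac12\log170>0.4$, respectively. $\square$

### 4.2 Perturbations in a Thin Layer.

On the layer $0<t<3\varepsilon^2$ we have $p=p_0+O(\varepsilon)$ and $p'\ge1/(2\varepsilon)$. The size of $p'$ leaves room for substantial perturbations.

**Lemma 4.2:** *Let $F=((P+i)z,\ a+\psi)$, where $P=p+f$ and $f,\psi$ are real functions. Suppose $F$ is differentiable at a point of the layer where*

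$$|f|\le\varepsilon,\qquad\|\nabla f\|_x\le10M,\qquad|\psi|\le1,\qquad|\nabla\psi|\le\tfrac1{10}.$$

*Then $\|F'\|=O(1/\varepsilon)$ and $\langle F'h,h\rangle\ge\frac14|h|^2$. The vector $d=-(F')^{-1}F$ satisfies $d_r=O(\varepsilon)$ and $Pd_\theta=-r+O(\varepsilon)$.*

*Proof.* The bound on $F'$ is clear. Since $P>\frac12$,

$$\begin{aligned}\langle F'h,h\rangle&=P|h_z|^2+p'h_r^2+r(\nabla f\cdot h)h_r+h_a^2+(\nabla\psi\cdot h)h_a\\&\ge\tfrac25|h|^2+\frac{h_r^2}{2\varepsilon}-O(|h||h_r|)\ \ge\ \tfrac14|h|^2.\end{aligned}$$

Newton's equations are

$$d_r+Pd_\theta=-r,\qquad Pd_r-d_\theta+r\,\nabla P\cdot d=-rP,\qquad d_a+\nabla\psi\cdot d=-a-\psi. \tag{3}$$

The first gives $d_\theta=O(1+|d_r|)$. The third then gives $d_a=O(m(a)+|d_r|)$, so $\nabla f\cdot d=O(1+|d_r|)$. As $r\nabla p\cdot d=p'd_r$, the second gives $p'd_r=O(1+|d_r|)$. Hence $d_r=O(\varepsilon)$, and the first equation gives the estimate for $d_\theta$. $\square$

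Let $W=\{0<t<\varepsilon^2\}$. For a real function $\phi\in C_c^\infty(W)$ put $G=((\lambda+\phi)z,a)$. On the layer, put

$$P=p+\phi,\qquad w=(-iz,-Pa),\qquad D=1+P^2+\nabla P\cdot w,\qquad v=-P\,(G')^{-1}G.$$

**Definition 1.** The function $\phi$ is *admissible* if, on $W$,

$$|\phi|<\varepsilon,\qquad D>0,\qquad\|\nabla\phi\|_x+MD<2M. \tag{4}$$

The zero function is admissible, since then $D=1+p^2<\sqrt2$. For admissible $\phi$, the field $v$ is continuous on the layer, and Lemma 4.2 gives

$$v_z=-iz+O(\varepsilon),\qquad v_a=-Pa. \tag{5}$$

The quantity $D$ measures how far $v$ is from being tangent to the cylinder through $x$. Indeed, put $s=-d_r/r$. With $\psi=0$, the first and third equations of (3) say that $d=(1-s)w/P-sx$. The second then becomes $(1-s)D=Ps\,(x\cdot\nabla P)$.

For $0<t\le\varepsilon^2$ we have $x\cdot\nabla P=(1+p^2)/\varepsilon+O(1)\ge1/\varepsilon$. Therefore

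$$\kappa=\frac{P|s|}{|1-s|}=\frac{D}{x\cdot\nabla P}\le\varepsilon D. \tag{6}$$

**Definition 2.** The *safe set* of an admissible $\phi$ is

$$U(\phi)=\{t>\varepsilon^2\}\cup\{0<t\le\varepsilon^2,\ \ \varepsilon^2D^2<2t\}.$$

For $y$ in the layer, the *tilted lines* at $y$ are $L(y,\tau)=y+\mathbb R\,(v(y)+\tau\mathbf e)$, where $\tau\in\mathbb R$.

The safe set contains $\{t=\varepsilon^2\}$, where $D<\sqrt2$, and it is open. The level of $L(y,\tau)$ does not depend on $\tau$. By (2), (6) and Lemma 4.1, *the tilted lines at a safe point have positive level*.

### 4.3 Making the Tilted Lines Safe.

The following form of Nikodym's construction is proved in the Appendix.

**Lemma 4.3:** *Let $I\subset\mathbb R\setminus[-1,2]$ be compact and let $\delta_0>0$. There are a family of lines in the $(S,Y)$ plane, with bounded slopes, and a smooth function $g:\mathbb R^2\to[0,1]$, of period 1 in $Y$, such that:*

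- *the lines cover $[0,1]\times\mathbb R$;*
- *$g=1$ at every point of these lines with $S\in I$;*
- *$\bar g(S):=\int_0^1g(S,Y)\,dY\le\delta_0$ for every $S$.*

Let $B$ be a closed ball with centre $(z_0,a_0)$ and radius $\delta\le\varepsilon$. We say that $B$ *fits* a set $C$ if $B$ lies in the layer and the concentric ball of radius $20\,m(a_0)\delta$ lies in $C$.

**Lemma 4.4:** *Let $\phi$ be admissible, let $C$ be closed with $\{t\ge\varepsilon^2\}\subset C\subset U(\phi)$, and let $B$ fit $C$. Fix a sign $\pm$. Then there are an admissible $\tilde\phi$ and a closed set $\tilde C$ such that:*

- *$\tilde\phi=\phi$ on $C$, and $\sup|\tilde\phi-\phi|$ is as small as we wish;*
- *$C\subset\tilde C\subset U(\tilde\phi)$;*
- *for every $y=(z,a)\in B$ there is $\tau$ with $0<\pm\tau\le2\eta\,m(a)$ and $L(y,\tau)\subset\operatorname{int}\tilde C$.*

*Proof.* After a rotation about $A$, we may assume $z_0>0$. Put $m_0=m(a_0)$ and

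$$\ell(x)=-\operatorname{Im}z,\qquad\sigma=-p_0a_0\pm\eta m_0,\qquad b(x)=a-\sigma\ell(x),\qquad S(x)=\frac12+\frac{\ell(x)}{2\delta}.$$

On $B$ we have $0\le S\le1$ and, by (5), $\ell(v)=1+O(\varepsilon)$.

*(i) The region to be treated.* Let $X$ be the set of points with $t\le\varepsilon^2$ on the lines $L(y,\tau)$, where $y\in B$ and $|\tau|\le m_0$. These lines have positive level and are uniformly non-vertical. So $X$ is a compact subset of $\{t>0\}$.

The horizontal projection of such a line misses the unit disc, so its part in $\{t<3\varepsilon^2\}$ has length $O(\varepsilon)$. Also $|v+\tau\mathbf e|\le3m_0$. Hence $z=1+O(\varepsilon)$ and $a=a_0+O(\varepsilon m_0)$ on $X$. On a neighbourhood $X'$ of $X$ it follows that

$$b(w)=-Pa-\sigma\operatorname{Re}z=\mp\eta m_0+O(\varepsilon m_0),\qquad\|\nabla b\|_x\le2m_0.$$

Thus $\xi=\nabla b/b(w)$ satisfies

$$\xi\cdot w=1,\qquad\|\xi\|_x\le M\qquad\text{on }X'. \tag{7}$$

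A point of $X$ with $-1\le S\le2$ has $|\ell|\le3\delta$. Its parameter on the line is then at most $5\delta$ in modulus, so it lies within $16m_0\delta$ of the centre of $B$. It therefore belongs to $C$.

Consequently the compact set $X\setminus U(\phi)$ lies in the open set

$$(W\cap X')\setminus\big(C\cup\{-1\le S\le2\}\big).$$

Choose a smooth $\chi$ with values in $[0,1]$, compactly supported in this open set, and equal to 1 on an open neighbourhood $X_1$ of $X\setminus U(\phi)$. Choose $\alpha\in(0,1)$ with $(2\alpha\varepsilon)^2<2t$ on $X$.

*(ii) The correction.* Apply Lemma 4.3 with $I=S(\operatorname{supp}\chi)$. The function $\Omega(S,Y)=\int_0^Y(g(S,Y')-\bar g(S))\,dY'$ is smooth and periodic in $Y$. For large $\omega$ put

$$\tilde\phi=\phi-(1-\alpha)\,\frac{\chi D}{b(w)}\,\frac{\Omega(S,\omega b)}{\omega},\qquad\Delta=(1-\alpha)\,\chi\,g(S,\omega b)\,D.$$

Differentiation gives

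$$\tilde\phi\simeq\phi,\qquad\nabla\tilde\phi\simeq\nabla\phi-\Delta\,\xi,\qquad\tilde D\simeq D-\Delta. \tag{8}$$

The errors in (8) vanish off the fixed compact set $\operatorname{supp}\chi$. They are uniformly as small as we wish if we first take $\delta_0$ small and then $\omega$ large.

We have $D-\Delta\ge\alpha D>0$ and, by (7),

$$\|\nabla\phi-\Delta\xi\|_x+M(D-\Delta)\le\|\nabla\phi\|_x+MD.$$

The inequalities (4) hold with a positive margin on $\operatorname{supp}\chi$, so $\tilde\phi$ is admissible. It equals $\phi$ near $C$.

The compact set $X^*=\{x\in X:\ \chi\,(1-g(S,\omega b))=0\}$ is safe for $\tilde\phi$. On $X^*\cap X_1$ this follows from $D-\Delta=\alpha D<2\alpha$. On the compact set $X\setminus X_1\subset U(\phi)$, the inequality $\varepsilon^2D^2<2t$ already holds with a margin independent of $g$ and $\omega$, and $\Delta\ge0$.

Let $\tilde C$ be the union of $C$ and a compact neighbourhood of $X^*$ in $U(\tilde\phi)$.

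*(iii) The lines.* Given $y\in B$, take a line of Lemma 4.3 through $(S(y),\omega b(y))$, and let $c$ be its slope. The affine map $(S,\omega b)$ sends $L(y,\tau)$ onto this line when

$$\tau=\Big(\sigma+\frac{c}{2\delta\omega}\Big)\ell(v)-v_a.$$

For large $\omega$ this is $\pm\eta m_0+O(\varepsilon m_0)$, which lies in the required range. On $L(y,\tau)$ we have $g(S,\omega b)=1$ wherever $\chi\neq0$. Hence $L(y,\tau)\subset X^*\cup\{t>\varepsilon^2\}\subset\operatorname{int}\tilde C$. $\square$

### 4.4 Construction of the Trap.

List all pairs consisting of a sign and a closed ball with rational centre and radius, each pair infinitely often. Start with $\phi_0=0$ and $C_0=\{t\ge\varepsilon^2\}$.

If the $j$-th ball fits $C_j$, apply Lemma 4.4 to obtain $(\phi_{j+1},C_{j+1})$ with $|\phi_{j+1}-\phi_j|\le2^{-j}$. Otherwise change nothing. Put

$$\phi=\lim\phi_j,\qquad G=((\lambda+\phi)z,a),\qquad N=\bigcup_j\operatorname{int}C_j,\qquad N'=N\cap\{t\le2\varepsilon^2\}.$$

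The following properties hold.

**(P1)** $N$ is open and $\{t>\varepsilon^2\}\subset N\subset\{t>0\}$.

**(P2)** $\phi=\phi_j$ on $C_j$. So on the part of $N$ in the layer, $G$ is $C^1$, and its field $v$ is continuous and satisfies (5).

**(P3)** $\phi$ is Lipschitz and vanishes off $W$. By (4), $|\phi|\le\varepsilon$ and

$$|\phi(x+h)-\phi(x)|\le2M\big(|h_z|+|h_a|/m(a)\big)+o(|h|).$$

**(P4)** For each $y=(z,a)\in N'$ there are $\tau_-<0<\tau_+$ with $|\tau_\pm|\le2\eta\,m(a)$ and $L(y,\tau_\pm)\subset N$.

For (P4), note that $y$ lies in a rational ball which fits $C_j$ for all large $j$. That ball is treated with both signs, and $v(y)$ does not change afterwards.

### 4.5 Turning Tilted Lines into Newton Lines.

We shall compose $G$ with a shear $H(x)=x+\psi(x)\mathbf e$.

Call a triple $(x,c,\zeta)\in\mathbb R^3\times\mathbb R\times\mathbb R^3$ *good* if $x$ and $x+c\mathbf e$ belong to $N$ and to the layer, $|c|<1$, $|\zeta|<\frac1{10}$, and

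$$x+\mathbb R\,(I+\mathbf e\zeta^{\top})^{-1}v(x+c\mathbf e)\subset N. \tag{9}$$

This is an open condition. Indeed $v$ is continuous, $N$ is open, and a non-vertical line meets $\{t\le\varepsilon^2\}$ in a locally uniformly bounded set.

Fix $y\in N'$ and put

$$\zeta_\pm=-\frac{\tau_\pm\,v}{v\cdot(v+\tau_\pm\mathbf e)},\qquad v=v(y).$$

By (5), $|v|\ge m(a)/2$. So the denominators are positive and $|\zeta_\pm|\le4\eta/(1-4\eta)<\frac1{10}$. Moreover $(I+\mathbf e\zeta_\pm^\top)(v+\tau_\pm\mathbf e)=v$, so both triples $(y,0,\zeta_\pm)$ are good.

The vectors $\zeta_+$ and $\zeta_-$ point in opposite directions. Let $Z_y$ be the set of vertices of two small simplices around them. Then $(y,0,\zeta)$ is good for each $\zeta\in Z_y$, and $0$ is interior to the convex hull of $Z_y$.

For $c>0$ consider the pyramid

$$\pi(x)=c+\min_{\zeta\in Z_y}\zeta\cdot(x-y).$$

We have $\pi\le c$. Its *base* $\{\pi\ge0\}$ is a compact neighbourhood of $y$ which shrinks to $y$ as $c\to0$. So for small $c$, the triple $(x,\pi(x),\zeta)$ is good for every $x$ in the base and every $\zeta\in Z_y$.

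The set $N'$ is closed in $N$. Using an exhaustion of $N$ by compact sets, select such pyramids $\pi_1,\pi_2,\dots$ whose bases form a locally finite family in $N$ and whose sets $\{\pi_j>0\}$ cover $N'$. Define

$$\psi=\max\big(0,\sup_j\pi_j\big),\qquad F^*=G\circ H=\big((\lambda+\phi\circ H)z,\ a+\psi\big).$$

The function $\psi$ is $\frac1{10}$-Lipschitz, takes values in $[0,1]$ and vanishes off the layer. So $F^*=F_0$ off the layer.

By (P3) and $m(a)\le2m(a+\psi)$, Lemma 4.2 applies with $f=\phi\circ H$ at every point of the layer where $F^*$ is differentiable. In particular $F^*$ is Lipschitz and strongly monotone.

**Lemma 4.5:** *Every Newton line of $F^*$ at a point $x\in N'$ lies in $N$.*

*Proof.* We have $\psi(x)>0$. Near $x$, the function $\psi$ is the maximum of the finitely many pyramids with $\pi_j(x)=\psi(x)$. Also $G$ is $C^1$ near $H(x)\in N$. Thus each $J\in\Theta_{F^*}(x)$ has the form $G'(Hx)(I+\mathbf e\zeta^\top)$, with $\zeta$ a slope of one of these pyramids. The triple $(x,\psi(x),\zeta)$ is good, and the Newton line of $J$ is the line in (9). $\square$

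### 4.6 Proof of Theorem 4.1.

Let $R=\exp(15)$. Put $F=F^*$ on $\{0\le t\le15\}$, and extend it by $F(Rx)=RF(x)$ and $F(0,a)=(0,a)$.

The pieces agree, because $F^*=F_0$ on both boundary cylinders. The map is continuous on $A$, because $|F(x)-(0,a)|/|z|$ is bounded. The bounds on the derivative are unchanged by scaling. So $F$ is Lipschitz and strongly monotone, $F(0)=0$, and Remark 2.1 provides $T$.

We claim that all Newton lines of $F$ at points of $N$ lie in $N$. For points of $N'$ this is Lemma 4.5.

Consider next a point of differentiability with $t>2\varepsilon^2$, and the Newton line of its derivative. If $t\le15$, Lemma 4.1 shows that its level is at least $\min(t/2,1/36)$. If $15j<t\le15(j+1)$ with $j\ge1$, we rescale by $R^{-j}$. Lemma 4.2 with (2), or Lemma 4.1, then shows that the level is at least $15j-1$.

The bound $\min(t/2,1/36)$ passes to limits of Jacobians. So every Newton line at a point with $t>2\varepsilon^2$ lies in $\{t>\varepsilon^2\}\subset N$. This proves the claim. The same argument proves it for $F^*$.

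The theorem is trivial for $x^0\in A$. Otherwise, scaling by a power of $R$, we may assume $1\le t(x^0)<16$. Then $x^0\in N$, so every iterate lies in $N$. By (P1), $|z^\nu|>1>\exp(-16)|z^0|$. $\square$

## 5. POLYHEDRAL OPERATORS

An operator is *polyhedral* if it is continuous and has finitely many affine pieces. On such operators the algorithms of [6] terminate, and the number of iterations they need to halve the error is bounded in terms of $\rho$. For Newton directions alone, with bounded step lengths, there is no such bound even in dimension three.

**Theorem 5.1:** *There is $\rho>0$ such that for every integer $k\ge2$ some polyhedral operator on $\mathbb R^3$ satisfies (1), has fixed point $0$, and has the following property. Every run of AN with $|z^0|\ge2$, $|x^0|\le k$ and all $|s_\nu|\le k$ satisfies $|x^\nu|>1$ for $\nu\le k$.*

*Proof.* Let $H_j$ be the shear built from the first $j$ pyramids. Let $\lambda_j$ equal $\lambda$ on $[-1,j]$ and extend it continuously by constants. Put $G_j=((\lambda_j+\phi_j)z,a)$ and $F_j=G_j\circ H_j$.

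By the estimates of Lemmas 4.1 and 4.2, the $F_j$ are Lipschitz and strongly monotone with constants independent of $j$. Each point of $N$ has a neighbourhood on which $F_j=F^*$ for all large $j$.

The shear $H_j$ is already polyhedral. We approximate the two nonlinear terms of $G_j$ separately.

- Interpolate the smooth, compactly supported map $\phi_jz$ on a fine regular triangulation of $\mathbb R^3$.
- The planar map $\lambda_jz$ is linear near $0$ and near infinity, and is $C^1$ up to the boundary on each of finitely many annuli in between. Interpolate it on a fine, shape-regular polar triangulation, with the three vertices of each triangle in one closed annulus. Keep the linear maps inside and outside.

Composing the resulting map with $H_j$ gives a polyhedral map $\hat F_j$ with $\hat F_j(0)=0$.

The map $G_j$ is $C^1$ on the layer, which contains the closure of the bounded set where $H_j\neq I$. So for fine enough triangulations, $|\hat F_j-F_j|\le1/j$, and every element of $\Theta_{\hat F_j}(x)$ is within $1/j$ of an element of $\Theta_{F_j}(x')$ for some $x'$ with $|x'-x|\le1/j$. For large $j$, Remark 2.1 therefore gives polyhedral contractions with a common $\rho$.

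Fix $k$, and suppose that for infinitely many $j$ a run for $\hat F_j$ violates the conclusion. Along a subsequence, the first violating index is constant, and the starting points, step lengths and matrices up to that index converge. The limiting starting point lies in $N$.

By induction on $\nu$, using the closed graph of $\Theta_{F^*}$, the limit is a run for $F^*$ which stays in $N$. Its points have $|z^\nu|>1$, which contradicts the violation. $\square$

## CONCLUSIONS

- In dimension at least three, no method which moves only along Newton directions converges on all Lipschitz contractions. One operator defeats all such methods from almost every starting point, so a second direction, as in [6], is necessary.
- In dimensions one and two a convergent choice of matrices and step lengths always exists.
- For polyhedral contractions of $\mathbb R^3$ and bounded step lengths, the number of pure Newton iterations needed to halve the error is not bounded in terms of the contraction factor.
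- Our operator has a factor close to 1 and is not everywhere differentiable. We have not determined the least Euclidean factor for which such an example exists, which is at least $1/\sqrt2$, nor whether an everywhere differentiable example exists.

## APPENDIX

*Proof of Lemma 4.3.* We use a digit construction in the manner of Sawyer [13]. Let $k\ge2$ be an integer. For $u\in[0,2]$, let $u_j\in[0,k^{-j})$ be the remainder of $u$ modulo $k^{-j}$. Put

$$Q(u)=\frac u2+\frac1{2k}\sum_{j=1}^{3k}u_j,\qquad Y_u(S)=(1-S)\,u+S\,Q(u).$$

Our family consists of the lines $Y=Y_u(S)$ and their integer vertical translates. Their slopes are bounded.

*Covering.* Fix $S\in[0,1]$. The function $u\mapsto Y_u(S)$ is piecewise affine and right-continuous, and all its jumps are downward. It equals $0$ at $u=0$ and is at least $1$ at $u=2$. So it takes each value $Y\in[0,1]$, namely at the least $u$ with $Y_u(S)\ge Y$.

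*Small sections.* Fix $S\in I$. Then $c=(S-1)/S\in[\frac12,2]$ and $Y_u(S)=S\,(Q(u)-cu)$. Choose $j\in\{1,\dots,3k\}$ with

$$\Big|\frac12+\frac j{2k}-c\Big|\le\frac1{2k}.$$

Divide $[0,2)$ into $2k^j$ half-open intervals of length $k^{-j}$. On each of them, $u_1,\dots,u_j$ are affine with slope 1, while $0\le\sum_{i>j}u_i\le k^{-j}$. So $Q(u)-cu$ oscillates by at most $k^{-j-1}$ on each interval. Hence the closure of $\{Y_u(S):0\le u\le2\}$ has measure at most $2|S|/k$. Take $k$ so large that this is less than $\delta_0$ for all $S\in I$.

*The function $g$.* Let $\Sigma$ be the closure of the union of the lines in $I\times(\mathbb R/\mathbb Z)$. Since the slopes are bounded, its sections are the closures just estimated, taken modulo 1.

Each section lies in an open set of measure less than $\delta_0$. By compactness, $\Sigma$ has a neighbourhood in $\mathbb R\times(\mathbb R/\mathbb Z)$ all of whose sections have measure less than $\delta_0$. Take for $g$ a smooth cutoff equal to 1 on $\Sigma$ and supported in that neighbourhood. $\square$
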